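# One Trajectory Suffices: A Short Proof of the Excess-Risk Bounds for Randomized Subspace Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized subspace descent (RSD) moves, on average, in a fraction $\alpha$ of the parameter space at each step. For nonnegative, smooth, convex losses and $N$ samples, Liang et al. proved that early stopping gives excess risk $O(\min\{\alpha^{-1/4}N^{-1/2},1\})$, and $O((N\sqrt\alpha)^{-1})$ under low noise. We give a short, self-contained proof. It follows a single run and tracks the variance of the iterate with respect to one training sample. The outcome is one closed-form inequality, valid at every horizon, from which both bounds follow by substitution. The proof uses no neighboring datasets, empirical minimizer, or balancing parameter, and small coverage needs no separate argument. It also lowers the constant from 40 to 24, gives $\alpha$-free rates at longer horizons, and covers blockwise step sizes by a change of variables.

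## 1 Introduction

Coordinate, block, and subspace methods make each iteration cheaper by restricting it to a few directions. Liang et al. [5] quantified what this costs in population risk in terms of the coverage $\alpha$. Their main result [5, Corollary 4.13] is the pair of convex excess-risk bounds above. It rests on their stability and generalization theorems [5, Theorems 4.7 and 4.11].

Their proof couples runs on neighboring datasets and applies a generalization lemma from [4]. It then adds an optimization bound relative to the empirical minimizer and tunes a parameter $\gamma$. A second argument is needed when $\alpha<N^{-2}$. This suggests a question:

*Can the population risk be read off from the one run that the algorithm performs?*

It can. For $L_f$-smooth losses, step size $1/L_f$, and every horizon $T$, we prove

$$
\mathbb E F(x^T)\le\Big(1+\frac{2\tau}{N}\Big)^2\Big(F(x^\star)+\frac B\tau\Big),\qquad \tau=1+\alpha T,
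$$

where $B=\frac{L_f}{2}\|x^0-x^\star\|^2+F(x^0)-F(x^\star)$.

The idea is to compare the iterate with its own average over the first training sample. That sample is a fresh test point for the average, which controls generalization. The average is also the best approximation of the iterate that ignores the sample, which gives a one-step recursion for the approximation error. Table 1 compares this with the two closest arguments.

Table 1: Ingredients of the convex excess-risk proofs.

| | Liang et al. [5] | Wu et al. [14] | This paper |
|---|---|---|---|
| Setting | RSD | coordinates, pairwise losses | RSD |
| Runs analyzed | dataset and its neighbors | dataset and its neighbors | one |
| Generalization lemma | quoted, with tuned $\gamma$ | quoted, with tuned $\gamma$ | proved in two inequalities, no parameter |
| Optimization bounds | two | two | one |
| Cap at very small coverage | separate argument | — | same inequality |

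Our contributions are the following.

- **One inequality gives the main result of [5].** We obtain both rates at the original horizons, for all $N\ge1$ and $\alpha\in(0,1]$, under weaker hypotheses (Corollary 4.5). The whole proof is Appendices A and B.1–B.4.
- **The underlying theorems follow too.** The same estimates imply [5, Theorems 4.7 and 4.11] for all nonincreasing step sizes, with no loss in the constants (Corollary 4.8).
- **Blockwise step sizes need no separate analysis.** Rescaling the blocks reduces them to a common step size and removes the curvature-margin factor of [5] (Corollary 4.9).

## 2 Related work

**Randomized Subspace Descent.** Our optimization lemma is the potential argument of Nesterov [7], in the form given by Lu and Xiao [6, Theorem 1], with the step-size weights used in [5, 14]. For coordinate blocks, the clock $1+\alpha T$ and the identity (2) below are also in [6]. The blockwise metric comes from [7]. Vary et al. [12] study stability in weighted norms for preconditioned SGD.

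**Stability-based Generalization Analysis.** Within the framework of Bousquet and Elisseeff [2], Hardt et al. [3] exploited the nonexpansiveness of gradient steps. Lei and Ying [4] combined it with the self-bounding property [11], so that training risk controls stability. We use both ideas.

For full gradient descent, Nikolakakis et al. [8] obtained the rates $N^{-1/2}$ and $N^{-1}$. Schliserman and Koren [10] gave a short leave-one-out analysis, and we split off one sample's gradient as they do. Their lemma for smooth losses multiplies the training risk by 4, so it gives no vanishing excess risk when $F(x^\star)$ is a positive constant.

For coordinate descent, Wang et al. [13] stated the horizons and rates that [5] extends to RSD. Wu et al. [14, Theorem 3] proved a stability bound with the factor $1+t/d$ and deduced dimension-free rates at longer horizons. For coordinate updates, the sharper factor and the removal of the coverage penalty are therefore theirs.

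All of these algorithmic analyses compare runs on two datasets. The variance we use instead is the familiar summand of the Efron–Stein inequality [1, Theorem 3.1]. Dependence on one sample is also the subject of individual-sample bounds such as [9]. Our contribution is to carry out both the recursion and the generalization step directly on this variance, and to reduce the result to a single inequality.

## 3 Preliminaries

### 3.1 Problem formulation

Let $\mathcal S=(\xi_1,\dots,\xi_N)$ be i.i.d. with law $\mathcal D$. For $x\in\mathbb R^d$, set

$$
F(x)=\mathbb E_{\xi\sim\mathcal D}f(x;\xi),\qquad F_{\mathcal S}(x)=\frac1N\sum_{n=1}^Nf(x;\xi_n).
$$

Where it appears, $x^\star$ is a minimizer of $F$. The norm $\|\cdot\|$ is Euclidean, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### 3.2 Algorithm

From a deterministic point $x^0$ with $F(x^0)<\infty$, RSD iterates

$$
x^{t+1}=x^t-\eta_t\Pi_t\nabla F_{\mathcal S}(x^t).\tag{1}
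$$

The $\Pi_t$ are random orthogonal projectors, independent of each other and of $\mathcal S$, with $\mathbb E\Pi_t=\alpha I$ for some $\alpha\in(0,1]$. This is the joint isotropy model of [5]. If the pair $(u,w)$ is independent of $\Pi_t$, Pythagoras' theorem gives

$$
\mathbb E\|(I-\Pi_t)u+\Pi_tw\|^2=(1-\alpha)\,\mathbb E\|u\|^2+\alpha\,\mathbb E\|w\|^2.\tag{2}
$$

We write $\tau_t=1+\alpha t$, $r_t=\mathbb E F_{\mathcal S}(x^t)$, and $\epsilon_{\rm gen}=\mathbb EF(x^T)-r_T$.

### 3.3 Stability and generalization

**Definition 3.1 (One-sample variance).** Let $\mathbb E_1$ denote integration over $\xi_1$, with the other samples and all projectors held fixed. Set

$$
\bar x^t=\mathbb E_1x^t,\qquad v_t=\|x^t-\bar x^t\|_{L^2}.
$$

Thus $\bar x^t$ is a function of $\xi_2,\dots,\xi_N$ and $\Pi_0,\dots,\Pi_{t-1}$. Conditional expectation minimizes mean squared error, so

$$
v_t\le\|x^t-y\|_{L^2}\quad\text{whenever $y$ is a function of $\xi_2,\dots,\xi_N$ and the projectors.}\tag{3}
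$$

**Lemma 3.2 (Variance and generalization).** *If every $f(\cdot;\xi)$ is nonnegative and has an $L_f$-Lipschitz gradient, then*

$$
\epsilon_{\rm gen}\le\sqrt{2L_fr_T}\;v_T+L_fv_T^2 .
$$

See Appendix B.1 for the proof.

## 4 Theoretical results

### 4.1 Basic assumptions

**Assumption 4.1 (Losses).** Every $f(\cdot;\xi)$ is nonnegative, convex, and $L_f$-smooth, meaning that its gradient is $L_f$-Lipschitz, with $L_f>0$.

Any $L$-smooth function $g$ satisfies

$$
g(x+s)\le g(x)+\langle\nabla g(x),s\rangle+\tfrac L2\|s\|^2.\tag{4}
$$

Let $L_{\max}>0$ be any constant such that (4) holds with $g=F_{\mathcal S}$ and $L=L_{\max}$, for every dataset, every $x$, and every $s$ in the range of a sampled projector. The choice $L_{\max}=L_f$ is always valid.

**Assumption 4.2 (Step sizes).** The $\eta_t$ are deterministic, and $0<\eta_{t+1}\le\eta_t\le\min\{1/L_{\max},\,2/L_f\}$ for all $t\ge0$.

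This includes the nonincreasing schedules $\eta_t\le1/L_f$ of [5]. The wider range is used only for blockwise steps.

### 4.2 Convex case

For a deterministic comparator $z\in\mathbb R^d$, define

$$
Q_T(z)=\frac{\eta_0}{2}\|x^0-z\|^2+\eta_0^2F(x^0)+\alpha F(z)\sum_{t<T}\eta_t^2 .
$$

**Theorem 4.3 (Growth of the one-sample variance).** *Under Assumptions 4.1 and 4.2, for every $T\ge1$ and every $z$,*

$$
v_T^2\le\frac{4L_f\,\tau_{T-1}}{N^2}\,Q_T(z).
$$

**Theorem 4.4 (Population risk at every horizon).** *Suppose Assumptions 4.1 and 4.2 hold with $\eta_t\equiv\eta$. For any $z$, let $B=\frac1{2\eta}\|x^0-z\|^2+F(x^0)-F(z)$. Then, for every $T\ge1$,*

$$
\mathbb EF(x^T)\le\Big(1+\frac{2\eta L_f\tau_T}{N}\Big)^2\Big(F(z)+\frac{B}{\tau_T}\Big).\tag{5}
$$

**Corollary 4.5 (Excess risk under early stopping).** *Suppose Assumption 4.1 holds, $\eta_t\equiv1/L_f$, and*

$$
L_f\|x^0-x^\star\|^2+F(x^0)+F(x^\star)\le C_0 .
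$$

*Let $N\ge1$, $\alpha\in(0,1]$, $h>0$, and $T=\lceil h/\alpha\rceil$.*

*(i) If $h\le\sqrt N$, then $\mathbb EF(x^T)-F(x^\star)\le24\,C_0\min\{1/h,1\}$.*

*(ii) If $h\le N$ and $F(x^\star)\le C_0/N$, then $\mathbb EF(x^T)-F(x^\star)\le65\,C_0/h$.*

*In particular, $h=\alpha^{1/4}\sqrt N$ in (i) gives*

$$
\mathbb EF(x^T)-F(x^\star)\le24\,C_0\min\{\alpha^{-1/4}N^{-1/2},1\}\quad\text{at }T=\lceil\alpha^{-3/4}\sqrt N\rceil,\tag{6}
$$

*and, when $F(x^\star)\le C_0/N$, taking $h=N\sqrt\alpha$ in (ii) gives*

$$
\mathbb EF(x^T)-F(x^\star)\le\frac{65\,C_0}{N\sqrt\alpha}\quad\text{at }T=\lceil N/\sqrt\alpha\rceil.\tag{7}
$$

The proofs are in Appendices B.2–B.4.

*Remark 4.6 (Comparison with the original statement).* Bounds (6) and (7) imply [5, Corollary 4.13], with the same step size, horizons, and last-iterate output. That statement has 40 in place of 24 and an unspecified constant in place of 65. Its $C_0$ must also cover $L_f\mathbb E\|x^0-x^\star_{\mathcal S}\|^2$ for an empirical minimizer $x^\star_{\mathcal S}$. Here no empirical minimizer needs to exist.

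*Remark 4.7 (The coverage penalty comes from the horizon).* Taking $h=\sqrt N$ in (i) and $h=N$ in (ii) gives $24C_0/\sqrt N$ and $65C_0/N$ for every $\alpha$. These are the rates that [14] obtains for coordinate updates. At the shorter horizons of [5], bounds (6) and (7) are tight up to constants when $N\sqrt\alpha\ge1$ (Appendix B.7).

### 4.3 Further consequences

Let $x^{(n),T}$ be the output obtained with the same projectors after replacing $\xi_n$ by an independent copy.

**Corollary 4.8 (Argument stability and generalization error).** *Under Assumptions 4.1 and 4.2, for all $T\ge1$, $z\in\mathbb R^d$, and $\gamma>0$,*

$$
\frac1N\sum_{n=1}^N\mathbb E\|x^T-x^{(n),T}\|^2\le\frac{8L_f\tau_{T-1}Q_T(z)}{N^2},
$$

$$
\epsilon_{\rm gen}\le\frac{Q_T(z)}{\gamma\alpha\sum_{t<T}\eta_t^2}+\frac{4L_f^2(1+\gamma/2)\,\tau_{T-1}Q_T(z)}{N^2}.
$$

Since $\tau_{T-1}\le T$, we may replace $\tau_{T-1}$ by $T$, and also $1+\gamma/2$ by $1+\gamma$. The first bound then becomes the square of [5, Theorem 4.7]. The second, at $z=x^\star$, becomes [5, Theorem 4.11].

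Next, partition the coordinates into $m$ blocks with selection matrices $U_1,\dots,U_m$. Suppose every $F_{\mathcal S}$ satisfies (4) along block $i$ with constant $L_i>0$, and let $L_{\min}=\min_iL_i$. Block coordinate descent (BCD) draws $i_t$ uniformly and runs (1) with $\Pi_t=U_{i_t}U_{i_t}^\top$ and $\eta_t=1/L_{i_t}$. Put $D_{\mathcal L}(x,z)=\frac12\sum_iL_i\|U_i^\top(x-z)\|^2$.

**Corollary 4.9 (BCD with blockwise step sizes).** *Suppose Assumption 4.1 holds and $L_f\le2L_{\min}$. For every $T\ge1$ and every $z$, with $\tau=1+T/m$,*

$$
\mathbb EF(x^T)\le\Big(1+\frac{4\tau}N\Big)^2\Big(F(z)+\frac{D_{\mathcal L}(x^0,z)+F(x^0)-F(z)}{\tau}\Big).
$$

*If $D_{\mathcal L}(x^0,x^\star)+F(x^0)+F(x^\star)\le C_0$, the conclusions of Corollary 4.5 hold with $\alpha=1/m$ and with the constants 84 and 225 in place of 24 and 65.*

The corresponding bounds in [5, Corollaries D.4 and D.5] contain a factor that diverges as $L_f\to2L_{\min}$. The first of them also assumes $m=O(N^2)$. Neither is needed here. See Appendices B.5 and B.6 for the proofs.

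## 5 Conclusion

Two scalar sequences attached to one run suffice for the convex risk bounds of RSD: the training risk $r_t$ and the one-sample variance $v_t^2$. The first controls the growth of the second, and together they bound the population risk.

**Limitations and future work.** As in [5], the bounds hold in expectation, for full-batch gradients and data-independent isotropic sampling. We do not treat the separate nonconvex results of [5]. Our argument does not cover blockwise steps when $L_f>2L_{\min}$.

## A Technical lemmas

Both lemmas are standard. We prove them so that the argument is self-contained.

**Lemma A.1 (Smooth functions).** *Let $g$ be $L$-smooth.*

*(a) If $g\ge0$, then $\|\nabla g\|^2\le2Lg$.*

*(b) If $g$ is convex and $0\le\eta\le2/L$, then $x\mapsto x-\eta\nabla g(x)$ is nonexpansive.*

*Proof.* For (a), take $s=-\nabla g(x)/L$ in (4). For (b), let $p=\nabla g(x)-\nabla g(y)$. Apply (a) at $x$ to $g-g(y)-\langle\nabla g(y),\cdot-y\rangle$, exchange $x$ and $y$, and add. This gives $\|p\|^2\le L\langle p,x-y\rangle$, so $\|x-y-\eta p\|^2\le\|x-y\|^2-\eta(2/L-\eta)\|p\|^2$. ∎

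By (a), $\|\nabla f(x;\xi)\|\le\sqrt{2L_ff(x^0;\xi)}+L_f\|x-x^0\|$. Hence the iterates are square integrable and all expectations below are finite. Since $x^t$ is symmetric in the samples, we also have, using (a) again,

$$
\mathbb Ef(x^t;\xi_1)=r_t,\qquad\|\nabla f(x^t;\xi_1)\|_{L^2}\le\sqrt{2L_fr_t}.\tag{8}
$$

**Lemma A.2 (Training risk).** *Under Assumptions 4.1 and 4.2, $r_t$ is nonincreasing and*

$$
\eta_T^2r_T+\alpha\sum_{t<T}\eta_t^2r_t\le Q_T(z).
$$

*Proof.* Let $e_t=\frac12\mathbb E\|x^t-z\|^2$ and $q_t=\mathbb E\|\Pi_t\nabla F_{\mathcal S}(x^t)\|^2$. Then

$$
r_{t+1}\le r_t-\tfrac12\eta_tq_t,\qquad e_{t+1}\le e_t-\alpha\eta_t\big(r_t-F(z)\big)+\tfrac12\eta_t^2q_t .
$$

The first inequality follows from (4) and $\eta_t\le1/L_{\max}$, and it shows that $r_t$ is nonincreasing. For the second, expand the square and use $\mathbb E\Pi_t=\alpha I$, convexity, and $\mathbb EF_{\mathcal S}(z)=F(z)$.

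Adding them with weights $\eta_t^2$ and $\eta_t$ cancels $q_t$. Since $\eta_{t+1}\le\eta_t$ and $r_{t+1},e_{t+1}\ge0$,

$$
\eta_{t+1}^2r_{t+1}+\eta_{t+1}e_{t+1}\le\eta_t^2r_t+\eta_te_t-\alpha\eta_t^2\big(r_t-F(z)\big).
$$

Sum over $t<T$, use $r_0=F(x^0)$, and drop $\eta_Te_T\ge0$. ∎

## B Detailed proofs of major theorems

### B.1 Proof of Lemma 3.2

For a fixed $\xi$, apply (4) to $f(\cdot;\xi)$ at $\bar x^T$ with increment $x^T-\bar x^T$. The linear term vanishes under $\mathbb E_1$. Taking expectations and integrating over $\xi\sim\mathcal D$ gives

$$
\mathbb EF(x^T)\le\mathbb EF(\bar x^T)+\tfrac{L_f}2v_T^2 .
$$

The point $\bar x^T$ is independent of $\xi_1$. Applying (4) to $f(\cdot;\xi_1)$ at $x^T$, then Cauchy–Schwarz and (8), we obtain

$$
\mathbb EF(\bar x^T)=\mathbb Ef(\bar x^T;\xi_1)\le r_T+\sqrt{2L_fr_T}\,v_T+\tfrac{L_f}2v_T^2 .\qquad∎
$$

### B.2 Proof of Theorem 4.3

The function $G=\frac1N\sum_{n\ge2}f(\cdot;\xi_n)$ is convex and $L_f$-smooth, and $y=\bar x^t-\eta_t\Pi_t\nabla G(\bar x^t)$ does not involve $\xi_1$. By (1), $x^{t+1}-y=(I-\Pi_t)u+\Pi_tw$, where $u=x^t-\bar x^t$ and

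$$
w=\big[x^t-\eta_t\nabla G(x^t)\big]-\big[\bar x^t-\eta_t\nabla G(\bar x^t)\big]-\frac{\eta_t}N\nabla f(x^t;\xi_1).
$$

Lemma A.1(b) and (8) give $\|w\|_{L^2}\le v_t+b_t$, where $b_t=\eta_t\sqrt{2L_fr_t}/N$. The pair $(u,w)$ is independent of $\Pi_t$, so (3) and (2) yield

$$
v_{t+1}^2\le(1-\alpha)v_t^2+\alpha(v_t+b_t)^2=v_t^2+\alpha(2v_tb_t+b_t^2).\tag{9}
$$

Let $W_t=2\alpha\sum_{k<t}b_k^2$. We show by induction that $v_t^2\le\tau_{t-1}W_t$. Both sides vanish at $t=0$. If the bound holds at $t$, then $2v_tb_t\le W_t+\tau_{t-1}b_t^2$ by the AM–GM inequality. Since $1+\tau_{t-1}\le2\tau_t$, inequality (9) gives

$$
v_{t+1}^2\le(\tau_{t-1}+\alpha)W_t+\alpha(1+\tau_{t-1})b_t^2\le\tau_tW_{t+1}.
$$

Finally, $W_T=\frac{4L_f}{N^2}\,\alpha\sum_{t<T}\eta_t^2r_t\le\frac{4L_f}{N^2}Q_T(z)$ by Lemma A.2. ∎

### B.3 Proof of Theorem 4.4

Put $\rho=F(z)+B/\tau_T$ and $\theta=2\eta L_f\tau_T/N$, so that $Q_T(z)=\eta^2\tau_T\rho$. Lemma A.2 and $r_t\ge r_T$ give $r_T\le\rho$. Theorem 4.3 gives $L_fv_T^2\le\theta^2\rho$. By Lemma 3.2,

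$$
\mathbb EF(x^T)\le(1+\sqrt2\,\theta+\theta^2)\rho\le(1+\theta)^2\rho.\qquad∎
$$

### B.4 Proof of Corollary 4.5

Take $L_{\max}=L_f$ and $z=x^\star$, and write $F^\star=F(x^\star)$ and $\tau=\tau_T$. Then $B\ge0$, $B+2F^\star\le C_0$, and $1+h\le\tau\le2+h\le3N$. Hence $(1+2\tau/N)^2\le1+16\tau/N$, and (5) gives

$$
\mathbb EF(x^T)-F^\star\le\frac B\tau+\frac{16(\tau F^\star+B)}{N}.\tag{10}
$$

(i) Let $\mu=\min\{1/h,1\}$. We have $1/\tau\le\mu$, $1/N\le1/\sqrt N\le\mu$, and $\tau\le3\sqrt N$. So the right side of (10) is at most $(17B+48F^\star)\mu\le24C_0\mu$.

(ii) Here $\tau F^\star\le3C_0$, so the right side of (10) is at most $C_0/h+64C_0/N\le65C_0/h$. ∎

This completes the proof of the main result.

### B.5 Proof of Corollary 4.8

Given the projectors and $\xi_2,\dots,\xi_N$, the outputs $x^T$ and $x^{(1),T}$ are i.i.d. with mean $\bar x^T$. Thus $\mathbb E\|x^T-x^{(1),T}\|^2=2v_T^2$. By symmetry the same holds for every $n$, and Theorem 4.3 gives the first bound.

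Lemma 3.2 and the AM–GM inequality give $\epsilon_{\rm gen}\le r_T/\gamma+L_f(1+\gamma/2)v_T^2$. Now apply Theorem 4.3 and the bound $r_T\le Q_T(z)/(\alpha\sum_{t<T}\eta_t^2)$ from Lemma A.2. ∎

### B.6 Proof of Corollary 4.9

Let $\Lambda=\sum_iL_iU_iU_i^\top$ and $\tilde f(u;\xi)=f(\Lambda^{-1/2}u;\xi)$. These losses are nonnegative, convex, and 2-smooth, because $L_f/L_{\min}\le2$. Their empirical risk $\tilde F_{\mathcal S}$ satisfies (4) along every block with constant 1. The points $u^t=\Lambda^{1/2}x^t$ obey

$$
u^{t+1}=u^t-U_{i_t}U_{i_t}^\top\nabla\tilde F_{\mathcal S}(u^t).
$$

This is RSD with $\alpha=1/m$ and $\eta=1$, and Assumption 4.2 holds for the new losses. Since $\frac12\|u^0-\Lambda^{1/2}z\|^2=D_{\mathcal L}(x^0,z)$, Theorem 4.4 with comparator $\Lambda^{1/2}z$ gives the first claim.

For $\tau\le3N$ we have $(1+4\tau/N)^2\le1+56\tau/N$, so (10) holds with 56 in place of 16. The two estimates in Appendix B.4 become $(57B+168F^\star)\mu\le84C_0\mu$ and $C_0/h+224C_0/N\le225C_0/h$. ∎

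### B.7 Proof of the tightness claim in Remark 4.7

Fix $T=\lceil h/\alpha\rceil$ and $x^0\ne0$. Let $f(x;\xi)=\frac\lambda2\|x\|^2$ with $\lambda=1/(4\tau_T)$. The hypotheses of Corollary 4.5 hold with $L_f=1$, $F(x^\star)=0$, and $C_0=2\|x^0\|^2$. By (2) and Bernoulli's inequality,

$$
\mathbb E\|x^T\|^2=\big(1-\alpha+\alpha(1-\lambda)^2\big)^T\|x^0\|^2\ge(1-2\alpha\lambda T)\|x^0\|^2\ge\tfrac12\|x^0\|^2 .
$$

The excess risk is therefore at least $C_0/(32\tau_T)$, which is at least $C_0/(96h)$ when $h\ge1$. Both choices of $h$ in (6) and (7) satisfy $h\ge1$ when $N\sqrt\alpha\ge1$. ∎
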